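\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.76]{geometry}
\usepackage{natbib}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rmd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A short proof of equilibrium convergence in large games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
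This paper gives a short proof of a theorem of Chen, Wu and Xu on games with a compact metric action space, player-specific compact action sets and continuous payoffs. Suppose that finite-player games, with individual weights tending uniformly to zero, converge in distribution to a large game. The theorem says that every weak limit of their randomized equilibrium action distributions is an equilibrium action distribution of the large game. We prove it under the original assumptions by following one sequence of players toward each point in the support of the limiting distribution of characteristics and actions. No estimate that is uniform across players is needed.

\bigskip
\noindent\textbf{JEL classification}: C60; C62; C72

\medskip
\noindent\textbf{Keywords}: Large games, randomized strategies, closed graph property, support of a measure.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec-intro}

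A game with a continuum of players, or large game, stands in for an interaction among many but finitely many people. One therefore wants limits of equilibria of the finite games to be equilibria of the large game. This requirement is called the closed graph property. Because a finite game need not have an equilibrium in pure strategies, the property should cover randomized strategies as well. \citet[Theorem~1]{CWX} establish it in that generality. They assume a compact metric action space, compact feasible sets, continuous payoffs, individual weights that tend uniformly to zero, and weak convergence of the distributions of players' characteristics.

The obstacle is that a player in a finite game faces a random action distribution, which she can also influence, while a player in the large game faces a fixed one. Chen, Wu and Xu bound the resulting payoff error simultaneously for most players and all of their deviations. This plan involves three pieces of work. First, they import from a companion paper a law of large numbers stated in the Prohorov and bounded-Lipschitz metrics. Second, since the payoff functions need be neither equicontinuous nor uniformly bounded, they discard a small set of players, apply the Arzel\`a--Ascoli theorem to the rest, and derive a uniform approximate equilibrium inequality. Third, they carry this inequality to the limit through an auxiliary functional, whose joint continuity must be proved. Feasibility of the limit profile is checked separately.

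Our contribution is a proof of the same theorem that needs no uniformity. Consider a limit of the joint distributions of characteristics and actions, and fix one point of its support. This point can be approached by choosing, in each finite game, one player and one of her exact best responses. The payoff functions of the chosen players converge to a single continuous function, so Chebyshev's inequality is enough to identify the limit of their expected payoffs. Their best response inequalities then show that the action at the fixed point is optimal. A disintegration of the limit distribution is the required equilibrium.

The whole argument is in Subsection~\ref{subsec-proof}. It quotes three textbook theorems of measure theory, all of which the original proof also uses, and no result about games. The construction of the candidate equilibrium is that of \citet{CWX}, and approximating support points is a known device (see Section~\ref{sec-literature}). What we add is the observation that this device makes the uniform estimates unnecessary. With a few more lines, the proof also covers sequences of large games and approximate equilibria with vanishing errors.

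Section~\ref{sec-model} sets up the games, and Section~\ref{sec-main} states the theorem. Section~\ref{sec-extension} contains the two extensions, Section~\ref{sec-literature} discusses earlier work, and Section~\ref{sec-appendix} collects the proofs.

\section{Basic models}\label{sec-model}

We use the model of \citet{CWX}. Let $(A,d_A)$ be a compact metric space of actions. Write $\cM(A)$ for the Borel probability measures on $A$ with the weak topology, which is compact and metrizable. Let $\cC_A$ be the nonempty compact subsets of $A$ with the Hausdorff metric $d_H$. Let $\cU_A$ be the continuous real functions on $A\times\cM(A)$ with the supremum norm $\|\cdot\|$. A \emph{characteristic} is a pair $(B,u)$ consisting of a feasible set and a payoff function. Characteristics form the Polish space
\[
T=\cC_A\times\cU_A .
\]
Convergence of measures always means weak convergence, and $\delta_a$ is the unit mass at $a$.

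\subsection{Large games}

A \emph{large game} is a measurable map $G\colon I\to T$ on an atomless probability space $(I,\cI,\lambda)$. We write $G(i)=(A_i,u_i)$. A \emph{randomized strategy profile} is a measurable map $g\colon I\to\cM(A)$ with $g(i)(A_i)=1$ for almost every $i$. Its \emph{societal summary} is the measure $s(g)=\int_I g(i)\rmd\lambda(i)$.

\begin{defn}[Nash equilibrium of a large game]\label{defn-large}
A randomized strategy profile $g$ is a \emph{Nash equilibrium} of $G$ if, for almost every $i$, the measure $g(i)$ maximizes $\mu\mapsto\int u_i(a,s(g))\rmd\mu(a)$ over $\cM(A_i)$.
\end{defn}

Equivalently, for almost every $i$, the measure $g(i)$ is concentrated on $\argmax_{a\in A_i}u_i(a,s(g))$.

\subsection{Finite-player games}

A \emph{finite-player game} is a map $G^n\colon I^n\to T$, where $I^n$ is a finite set with probability weights $\lambda^n(i)$.\footnote{\citet{CWX} take $|I^n|=n$. We leave the number of players free, so that we can pass to subsequences without changing notation.} We write $G^n(i)=(A^n_i,u^n_i)$ and denote the largest weight by
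\[
w_n=\max_{i\in I^n}\lambda^n(i).
\]
A randomized strategy profile $g^n$ assigns a measure $g^n(i)\in\cM(A^n_i)$ to each player $i$. Its societal summary is $s(g^n)=\sum_{i}\lambda^n(i)g^n(i)$.

Given $g^n$, let $(x^n_j)_{j\in I^n}$ be independent random actions, where $x^n_j$ has distribution $g^n(j)$. If player $i$ takes the action $a$ while the others follow $g^n$, her expected payoff is
\begin{equation}\label{eq-v}
v^n_i(a)=\bE\,u^n_i\Bigl(a,\ \lambda^n(i)\delta_a+\sum_{j\ne i}\lambda^n(j)\delta_{x^n_j}\Bigr).
\end{equation}
The function $v^n_i$ is continuous by dominated convergence. By Fubini's theorem, her expected payoff from a randomized strategy $\mu$ is $\int v^n_i\rmd\mu$.

\begin{defn}[Nash equilibrium of a finite-player game]\label{defn-finite}
A randomized strategy profile $g^n$ is a \emph{Nash equilibrium} of $G^n$ if, for every $i\in I^n$, the measure $g^n(i)$ maximizes $\mu\mapsto\int v^n_i\rmd\mu$ over $\cM(A^n_i)$.
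\end{defn}

Equivalently, each $g^n(i)$ is concentrated on the compact set $\argmax_{a\in A^n_i}v^n_i(a)$, whose elements we call the \emph{best responses} of player $i$.

\section{Main results}\label{sec-main}

Subsection~\ref{subsec-examples} explains why the proof contains a variance bound and a disintegration. Subsection~\ref{subsec-closed} states the theorem.

\subsection{Motivating examples}\label{subsec-examples}

Neither example is used in the proof. The first shows that any proof must exploit the independence of the players' randomizations.

\begin{exam}
Let $A=\{0,1\}$, give the players equal weights, and let everyone have the feasible set $A$ and the payoff $u(a,\tau)=\tau(\{a\})$. This is a case of the investment game in \citet[Example~2]{CWX}. In the large game, an action taken by a strict majority is the only best response. Hence every equilibrium summary has $\tau(\{1\})\in\{0,\frac12,1\}$.

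In each finite game, both unanimous profiles are Nash equilibria. A public lottery that sends everyone to $1$ with probability $\frac13$, and otherwise to $0$, is thus a correlated equilibrium. Its expected summary has $\tau(\{1\})=\frac13$ for every $n$, so the limit is not an equilibrium summary.
\end{exam}

The second example shows that Theorem~\ref{thm-main} below has a disintegration theorem as a special case. Any proof must therefore quote or reprove a result of that kind.

\begin{exam}
Let $A=[0,1]\times Y$ with $Y$ compact metric, and let $\tau^*\in\cM(A)$ have Lebesgue measure as its first marginal. On the Lebesgue unit interval, define $G(t)=(\{t\}\times Y,0)$. Choose a sequence of points $(t_j,y_j)$ whose empirical distributions converge to $\tau^*$. Let $G^n$ have $n$ equally weighted players with $G^n(j)=G(t_j)$, and put $g^n(j)=\delta_{(t_j,y_j)}$.

Each $g^n$ is an equilibrium because all payoffs are zero. The distribution of $G^n$ converges to that of $G$ because $G$ is continuous. A Nash equilibrium of $G$ with summary $\tau^*$ is exactly a disintegration of $\tau^*$ along its first coordinate.
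\end{exam}

\subsection{General closed graph property}\label{subsec-closed}

The following is Theorem~1 of \citet{CWX}. In their terminology, it says that the Nash equilibrium correspondence of every large game has the \emph{general closed graph property}.

\begin{thm}\label{thm-main}
Let $G$ be a large game, and let $\{G^n\}$ be finite-player games with $w_n\to0$. Suppose that
\begin{itemize}
\item[(i)] $\lambda^n(G^n)^{-1}\to\lambda G^{-1}$ on $T$, and
\item[(ii)] $g^n$ is a Nash equilibrium of $G^n$ for each $n$, and $s(g^n)\to\tau^*$.
\end{itemize}
Then $G$ has a Nash equilibrium $g$ with $s(g)=\tau^*$.
\end{thm}

As in the original, the weights may be unequal, the feasible sets may differ across players, and the payoff functions need have no common bound or modulus of continuity.

The proof is in Subsection~\ref{subsec-proof}. Its Steps~1 and~3 build $g$ as \citet{CWX} do. Our Lemma~\ref{lem-payoff} and Step~2 replace the rest of their argument, namely their Lemmas~1 and~2 and the three steps of their main proof.

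\section{Extensions}\label{sec-extension}

We record two variants to show how the argument adapts, without claiming novelty for their statements.

\subsection{Strong closed graph property}

The approximating games may themselves have a continuum of players.

\begin{prop}\label{prop-strong}
Theorem~\ref{thm-main} remains true if every $G^n$ is a large game, on its own player space $(I^n,\cI^n,\lambda^n)$, and the condition on $w_n$ is dropped.
\end{prop}

A sequence that mixes large games with finite-player games of vanishing weights has a subsequence of only one kind. Theorem~\ref{thm-main} and Proposition~\ref{prop-strong} therefore give the strong closed graph property of \citet[Proposition~1]{CWX}.

\subsection{Approximate equilibria}

Following \citet{CWX2}, call a profile $g^n$ of a finite-player game an \emph{$\varepsilon$-Nash equilibrium} if
\[
\int v^n_i\rmd g^n(i)\ \ge\ \max_{a\in A^n_i}v^n_i(a)-\varepsilon
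\]
for all $i$ in a set of weight at least $1-\varepsilon$.

\begin{prop}\label{prop-approx}
Theorem~\ref{thm-main} remains true if each $g^n$ is only an $\varepsilon_n$-Nash equilibrium of $G^n$, where $\varepsilon_n\to0$.
\end{prop}

\section{Related literature}\label{sec-literature}

Large games go back to \citet{S1973}. \citet{M1984} described their equilibria by joint distributions of characteristics and actions, and we work with these distributions. Limits of equilibria of finite games were studied by \citet{Green1984} and \citet{Housman1988}. For pure strategies, later work includes \citet{KRSY2013}, \citet{QY2014}, \citet{QYZ2016} and \citet{HSS2017}.

The closest paper is \citet{CWX}, and its versions contain the only earlier proofs of Theorem~\ref{thm-main} in full generality that we know. The first version also passes through an auxiliary saturated player space. \citet[Theorems~4.1 and~4.2]{BC2014} give a short convergence argument under stronger assumptions: a compact type space, a common action set, equal weights and a common modulus of continuity, which they take to be Lipschitz for randomized strategies. They sum the players' equilibrium inequalities, using the common modulus to control the errors. \citet{LR2019} prove limit theorems for pure strategy equilibria, and \citet{MMP2025} treat pairwise interactions with a potential structure.

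The ingredients of our proof are known. The variance bound in Lemma~\ref{lem-payoff} is the usual proof of the weak law of large numbers. It also opens the proof of the metric law of large numbers in the first version of \citet{CWX}; see \citet{W1981} for an earlier result on empirical measures of independent, non-identically distributed variables. Disintegration is used to turn an equilibrium distribution into a strategy profile by \citet{SSY2020}. Finally, the fact that support points of a weak limit are limits of support points is Proposition~5.1.8 of \citet{AGS2008}, who use it to prove that limits of optimal transport plans are optimal. Arguments of this kind are also familiar from the theory of large economies \citep{H1974}. Step~2 below applies the idea to best responses and includes its short proof.

\section{Appendix}\label{sec-appendix}

\subsection{Standard facts}

We quote three theorems about Borel probability measures on Polish spaces.
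\begin{itemize}[leftmargin=3em]
\item[(F1)] \emph{Prohorov's theorem.} A convergent sequence of probability measures is tight, and a tight sequence has a convergent subsequence \citep[Theorems~5.1 and~5.2]{B1999}.
\item[(F2)] \emph{Portmanteau theorem.} If $\nu^n\to\nu$, then $\liminf_n\nu^n(O)\ge\nu(O)$ for every open set $O$ \citep[Theorem~2.1]{B1999}.
\item[(F3)] \emph{Disintegration.} If $\nu$ is a probability measure on $T\times A$ with marginal $m$ on $T$, there is a Borel map $\kappa\colon T\to\cM(A)$ such that $\nu(D)=\int_T\kappa(t)(\{a:(t,a)\in D\})\rmd m(t)$ for every Borel set $D$ \citep[Theorems~6.3 and~6.4]{K2002}.
\end{itemize}
The \emph{support} of $\nu$, written $\supp\nu$, is the closed set of points all of whose open neighborhoods have positive measure. By separability its complement is a countable union of open null sets, so $\nu(\supp\nu)=1$.

\subsection{Proof of the main theorem}\label{subsec-proof}

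\subsubsection{A lemma}

The lemma computes the limiting payoff along one sequence of players and actions.

\begin{lem}\label{lem-payoff}
Let $g^n$ be randomized strategy profiles of finite-player games $G^n$, with $w_n\to0$ and $s(g^n)\to\tau^*$. If $i_n\in I^n$ and $b_n\in A^n_{i_n}$ satisfy $u^n_{i_n}\to u$ in $\cU_A$ and $b_n\to b$, then
\[
v^n_{i_n}(b_n)\to u(b,\tau^*).
\]
\end{lem}

\begin{proof}
Put $\sigma_n=\lambda^n(i_n)\delta_{b_n}+\sum_{j\ne i_n}\lambda^n(j)\delta_{x^n_j}$, so that $v^n_{i_n}(b_n)=\bE\,u^n_{i_n}(b_n,\sigma_n)$ by \eqref{eq-v}. For every continuous $h\colon A\to[-1,1]$,
\[
\Bigl|\bE\int h\rmd\sigma_n-\int h\rmd s(g^n)\Bigr|\le2w_n,
\qquad
\Var\Bigl(\int h\rmd\sigma_n\Bigr)\le\sum_{j}\lambda^n(j)^2\le w_n .
\]
The first bound holds because only the term of player $i_n$ differs, and the second holds by independence. By Chebyshev's inequality, $\int h\rmd\sigma_n\to\int h\rmd\tau^*$ in probability. A basic weak neighborhood of $\tau^*$ involves only finitely many such $h$. Hence $\bP\bigl((b_n,\sigma_n)\notin W\bigr)\to0$ for every open set $W$ containing $(b,\tau^*)$.

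Given $\varepsilon>0$, let $W$ be the open set on which $|u-u(b,\tau^*)|<\varepsilon$. Then
\[
\bigl|v^n_{i_n}(b_n)-u(b,\tau^*)\bigr|\le\|u^n_{i_n}-u\|+\varepsilon+2\|u\|\,\bP\bigl((b_n,\sigma_n)\notin W\bigr).
\]
The right side tends to $\varepsilon$, which was arbitrary.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm-main}}

We form a limit distribution of characteristics and actions, show that its support contains only optimal actions, and disintegrate it.

\medskip
\noindent\textbf{Step 1.} Define probability measures on $T\times A$ by
\[
\nu^n=\sum_{i\in I^n}\lambda^n(i)\,\delta_{G^n(i)}\otimes g^n(i).
\]
Their marginals are $\lambda^n(G^n)^{-1}$ and $s(g^n)$. The first marginals are tight by (i) and (F1), and $A$ is compact, so $\{\nu^n\}$ is tight. By (F1) we may pass to a subsequence and assume that $\nu^n\to\nu$. The marginals of $\nu$ are then $\lambda G^{-1}$ and $\tau^*$.

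\medskip
\noindent\textbf{Step 2.} We claim that
\begin{equation}\label{eq-support}
(B,u,a)\in\supp\nu\quad\Longrightarrow\quad a\in\argmax_{b\in B}u(b,\tau^*).
\end{equation}
Because $g^n$ is a Nash equilibrium, $\nu^n$ is concentrated on the compact set
\[
E^n=\bigl\{(A^n_i,u^n_i,a') : i\in I^n,\ a'\text{ is a best response of player }i\bigr\}.
\]
Fix $(B,u,a)\in\supp\nu$. For each open ball $O$ around this point, (F2) gives $\liminf_n\nu^n(O)\ge\nu(O)>0$, so $O$ meets $E^n$ for all large $n$. Thus the distance from $(B,u,a)$ to $E^n$ tends to zero. We can therefore choose a player $i_n\in I^n$ and a best response $a_n$ of that player so that
\[
A^n_{i_n}\to B,\qquad u^n_{i_n}\to u,\qquad a_n\to a .
\]
Since $d_A(a_n,B)\le d_H(A^n_{i_n},B)\to0$ and $B$ is closed, we have $a\in B$. Given any $b\in B$, choose $b_n\in A^n_{i_n}$ with $d_A(b_n,b)\le d_H(A^n_{i_n},B)$, so that $b_n\to b$. As $a_n$ is a best response, two applications of Lemma~\ref{lem-payoff} give
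\begin{equation}\label{eq-limit}
u(a,\tau^*)=\lim_n v^n_{i_n}(a_n)\ \ge\ \lim_n v^n_{i_n}(b_n)=u(b,\tau^*).
\end{equation}
This proves \eqref{eq-support}.

\medskip
\noindent\textbf{Step 3.} Take $\kappa$ from (F3) and set $g=\kappa\circ G$. This map is measurable. Since the first marginal of $\nu$ is $\lambda G^{-1}$, every Borel set $D\subseteq T\times A$ satisfies
\[
\nu(D)=\int_I g(i)\bigl(\{a:(G(i),a)\in D\}\bigr)\rmd\lambda(i).
\]
Taking $D=T\times Q$ for Borel sets $Q\subseteq A$ gives $s(g)=\tau^*$. Taking $D=\supp\nu$ and using \eqref{eq-support} shows that, for almost every $i$, the measure $g(i)$ is concentrated on $\argmax_{a\in A_i}u_i(a,\tau^*)$. So $g$ is feasible and is a Nash equilibrium of $G$. \qed

\subsection{Proof of Proposition~\ref{prop-strong}}

Put $v^n_i(a)=u^n_i(a,s(g^n))$, and define best responses and $E^n$ from these functions. The conclusion of Lemma~\ref{lem-payoff} holds because
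\[
\bigl|v^n_{i_n}(b_n)-u(b,\tau^*)\bigr|\le\|u^n_{i_n}-u\|+\bigl|u(b_n,s(g^n))-u(b,\tau^*)\bigr|\to0 .
\]
In Step~1, take $\nu^n=\int_{I^n}\delta_{G^n(i)}\otimes g^n(i)\rmd\lambda^n(i)$.

The set $E^n$ may now fail to be Borel, but Step~2 needs only that every open set $O$ with $\nu^n(O)>0$ meets $E^n$. For such a set $O$, the players $i$ with $g^n(i)(\{a:(G^n(i),a)\in O\})>0$ have positive measure. For almost all of them, $g^n(i)$ is concentrated on best responses. Hence $O$ meets $E^n$, and the rest of the proof is unchanged. \qed

\subsection{Proof of Proposition~\ref{prop-approx}}

We may assume that $\varepsilon_n>0$. In Step~2, use the compact set
\[
E^n=\Bigl\{(A^n_i,u^n_i,a') : i\in I^n,\ a'\in A^n_i,\ v^n_i(a')\ge\max_{b\in A^n_i}v^n_i(b)-\sqrt{\varepsilon_n}\Bigr\}.
\]
By Markov's inequality, a player whose expected loss is at most $\varepsilon_n$ puts probability at most $\sqrt{\varepsilon_n}$ on actions that lose more than $\sqrt{\varepsilon_n}$. Hence $\nu^n(E^n)\ge1-\varepsilon_n-\sqrt{\varepsilon_n}\to1$.

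For each open ball $O$ around a point of $\supp\nu$, it follows that $\liminf_n\nu^n(O\cap E^n)\ge\nu(O)>0$. So $O$ again meets $E^n$ for all large $n$. Choose $i_n$, $a_n$ and $b_n$ as in Step~2, with $(G^n(i_n),a_n)\in E^n$. Then $v^n_{i_n}(a_n)\ge v^n_{i_n}(b_n)-\sqrt{\varepsilon_n}$, which still yields \eqref{eq-limit}. Steps~1 and~3 are unchanged. \qed

\end{document}
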